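# A dichotomy for random prototypes, margins, and dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Proto-NN classifier draws $m$ unlabelled prototypes at random and labels their Voronoi cells by voting among $n$ examples. Unlike the $k$-nearest-neighbour rule, it is consistent in every separable metric space. Györfi and Weiss (2021) left open its rate under the smoothness and margin conditions that govern $k$-NN. We determine its worst-case excess risk up to constant factors, for all $m\le n$ and the usual range of exponents. The answer has two thresholds in the margin exponent $\alpha$. Over general metric spaces, and in each infinite-dimensional normed space, Proto-NN attains the minimax rate if and only if $\alpha<1$. In each finite-dimensional normed space it does so if and only if $\alpha<3$. It loses a logarithmic factor at the threshold and a power of $n$ above it, even on the real line. No density or doubling assumption is used. Finally, we show that giving one label in each cell a head start of $\sqrt{n/m}$ votes removes both thresholds and preserves universal consistency.

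## 1 Introduction

Nearest-neighbour rules need only a distance, so they apply to curves, strings and learned embeddings as readily as to vectors. Their rates are known at this level of generality (Chaudhuri and Dasgupta, 2014). However, $k$-NN stores the whole sample, and in infinite dimension it can fail to converge to the Bayes risk (Cérou and Guyader, 2006).

Prototype rules address both problems. They store a small labelled set and predict with its nearest element. Hanneke et al. (2021) proved that one such rule, OptiNet, is consistent in every separable metric space. Györfi and Weiss (2021) proved the same for the simpler Proto-NN, whose prototypes are a random sample. They also derived rates for $k$-NN and for a hybrid rule, neither of which is universally consistent. They left the rate of Proto-NN as an open problem.

The difficulty comes from cells of small mass. The $k$-NN rule always collects $k$ votes, whereas a random Voronoi cell may collect almost none. In Euclidean space, regularity assumptions on the distribution give control of the cells. Under such assumptions, Kerem and Weiss (2023) obtain nearly minimax rates for OptiNet, and Bettinger et al. (2026) obtain pointwise bounds for Proto-NN. Closest to our setting, Györfi et al. (2026) analyse Proto-NN for binary labels in metric spaces, with and without privacy constraints.

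We prove matching upper and lower bounds under the smoothness and margin conditions alone. They show that Proto-NN matches $k$-NN exactly when the margin exponent is below a threshold. The threshold is $3$ in finite dimension and $1$ in infinite dimension. We know of no earlier appearance of either threshold, or of a lower bound separating Proto-NN from $k$-NN under these conditions.

**Overview.** Section 2 gives the setting and a bound valid in every separable metric space (Theorem 2). Section 3 improves it in finite dimension (Theorem 3), using a distribution-free estimate for small Voronoi cells. Section 4 shows that both bounds are tight (Theorem 5) and derives the best rates obtainable by tuning $m$ (Corollary 6). Section 5 modifies the vote so that the minimax rate holds for every margin exponent (Theorem 7). Complete proofs are in the appendices.

## 2 Guaranteeing a rate for random prototypes

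**Our setting.** Let $(\mathcal X,\rho)$ be a separable metric space, and let $B(x,r)$ denote the open ball. The pair $(X,Y)$ takes values in $\mathcal X\times\{1,\dots,M\}$, where $M\ge2$. Let $\mu$ be the law of $X$, and put $\eta_j(x)=\mathbb P[Y=j\mid X=x]$. The excess risk of a classifier $f$ is

$$\mathcal E(f)=\int\big(\max_j\eta_j(x)-\eta_{f(x)}(x)\big)\,d\mu(x).$$

The *margin* $\Delta(x)$ is the difference between the two largest of the numbers $\eta_j(x)$. For constants $L,K,\gamma>0$ and $\alpha\ge0$, the smoothness and margin conditions are

$$|\eta_j(x)-\eta_j(z)|\le L\,\mu\big(B(x,\rho(x,z))\big)^{\gamma}\quad\text{for all }x,z\in\mathcal X\text{ and all }j,\tag{S}$$

$$\mu\{\Delta\le s\}\le Ks^\alpha\quad\text{for all }s>0.\tag{M}$$

For example, (S) holds with $\gamma=\beta/d$ if the $\eta_j$ are $\beta$-Hölder and balls of radius $r\le1$ have mass at least a constant times $r^d$. Throughout, we write

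$$\theta=\gamma(1+\alpha).$$

Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\alpha,\gamma,K,L,M$.

Proto-NN receives $n$ independent labelled examples and, independently, prototypes $Z_1,\dots,Z_m$ drawn i.i.d. from $\mu$. Let $A_1,\dots,A_m$ be the Voronoi cells of the prototypes, with distance ties resolved by index. Let $N_{ij}$ count the examples in $A_i$ with label $j$. On $A_i$, the classifier $\hat f_{m,n}$ predicts a label maximising $N_{ij}$. Our upper and lower bounds hold however tied votes and empty cells are treated.

For comparison, we recall the known guarantees.

**Theorem 1** (Chaudhuri and Dasgupta, 2014; Györfi and Weiss, 2021).

1. *If $m\to\infty$ and $m/n\to0$, then $\mathcal E(\hat f_{m,n})\to0$ almost surely, for every distribution.*
2. *Suppose that (S) and (M) hold and that $r\mapsto\mu(B(x,r))$ is continuous for every $x$. Then $k$-NN with $k\asymp n^{2\gamma/(1+2\gamma)}$ has expected excess risk $O(n^{-\theta/(1+2\gamma)})$.*

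An average cell receives $n/m$ votes. If all cells behaved like the average one, Proto-NN would have excess risk of order $m^{-\theta}+(m/n)^{(1+\alpha)/2}$, and tuning $m$ would give the rate of $k$-NN. The correct second term is given by the following functions. For $q\ge1$ and $0<u\le1$, set

$$\psi_q(u)=\begin{cases}u^{(1+\alpha)/2}&\alpha<2q-1,\\ u^q\log(e/u)&\alpha=2q-1,\\ u^q&\alpha>2q-1.\end{cases}$$

**Theorem 2.** *Suppose that (S) and (M) hold in a separable metric space. For all $1\le m\le n$,*

$$\mathbb E\,\mathcal E(\hat f_{m,n})\le C\big(m^{-\theta}+\psi_1(m/n)\big).$$

The constant does not depend on the space, and the continuity assumption is not needed. For $\alpha<1$, the choice $m\asymp n^{1/(1+2\gamma)}$ gives the rate of $k$-NN with no logarithmic loss.

*Proof sketch.* A cell of mass $v$ and margin about $s$ votes wrongly with probability at most $e^{-cnvs^2}$, at a cost of about $vs$. Its expected cost is therefore $O(1/(ns))$, whatever its mass. So it is enough to count such cells. Counting light sets in place of assuming a minimum mass is a familiar device; Paleka and Sanyal (2023) use it for the balls of a cover.

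We count separately at each margin level. By (S), a cell inherits the margin of its prototype, up to errors of total cost $O(m^{-\theta})$. By (M), about $ms^\alpha$ prototypes at most have margin below $s$. Level $s$ thus costs $O((m/n)s^{\alpha-1})$. The sum over dyadic $s\ge\sqrt{m/n}$ changes behaviour at $\alpha=1$. Appendix A gives the details.

## 3 The role of dimension

The argument above allows a constant fraction of the cells to have the least favourable mass. In finite dimension this cannot happen, however irregular $\mu$ is.

**Theorem 3.** *Suppose that $\mathcal X$ is a Borel subset of a $d$-dimensional normed space, and that (S) and (M) hold. For all $1\le m\le n$,*

$$\mathbb E\,\mathcal E(\hat f_{m,n})\le C\big(m^{-\theta}+5^d\,\psi_2(m/n)\big).$$

The improvement rests on a deterministic estimate.

**Lemma 4.** *Let $\mu$ be any probability measure on a $d$-dimensional normed space. Fix a finite nonempty list of prototypes, and let $A'$ be one of its Voronoi cells. Let $A(z)$ be the cell of a further prototype $z$, inserted at a fixed position in the list. For every $y>0$,*

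$$\mu\{z\in A':\ 0<\mu(A(z))\le y\}\le(5^d+1)\,y.$$

In particular, the cell of a given random prototype has mass in $(0,u/m]$ with probability at most $(5^d+1)u$.

*Proof sketch.* We use the cones of Stone (1977), centred at the old prototype. A new prototype captures every point of $A'$ that lies farther out in the same cone. Its cell can be light only if it falls in the outermost portion of mass $y$ in one of the cones.

At margin level $s$, the costly cells have mass $O(1/(ns^2))$. The lemma therefore gains a factor $m/(ns^2)$, and the level costs $O(5^d(m/n)^2s^{\alpha-3})$. Appendix B proves both statements.

## 4 Limits of tuning the number of prototypes

For a normed space $V\neq\{0\}$, put

$$q=\begin{cases}2&\dim V<\infty,\\ 1&\dim V=\infty.\end{cases}$$

Let $\mathcal P(V)$ be the class of distributions that are carried by a separable Borel set $\mathcal X\subseteq V$ and satisfy (S) and (M) there. We assume $\alpha\gamma\le1$, which corresponds to the usual condition $\alpha\beta\le d$ of Audibert and Tsybakov (2007). We make no claim of tightness outside this range.

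**Both bounds are tight.** Moreover, they are tight in each individual normed space.

**Theorem 5.** *Let $\alpha,\gamma>0$ satisfy $\alpha\gamma\le1$, and let $K,L$ be sufficiently large in terms of $\alpha,\gamma$. The following hold in every normed space $V\ne\{0\}$.*

*(a) For all $1\le m\le n$, some distribution in $\mathcal P(V)$ has*

$$\mathbb E\,\mathcal E(\hat f_{m,n})\ge c\big(m^{-\theta}+\psi_q(m/n)\big).$$

*(b) If $\alpha>2q-1$, there is a single distribution in $\mathcal P(V)$ such that, for all $n\ge2$,*

$$\min_{1\le m\le n}\mathbb E\,\mathcal E(\hat f_{m,n})\ge\frac{c\,n^{-\theta/(1+\theta/q)}}{\log^2n}.$$

*(c) Every learning rule, even one that knows $\mu$, has expected excess risk at least $c\,n^{-\theta/(1+2\gamma)}$ on some distribution in $\mathcal P(V)$.*

*These distributions use two labels. When $V$ is the real line or a Hilbert space, they also satisfy the continuity assumption of Theorem 1.*

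Part (c) is the standard hypercube bound, as in Audibert and Tsybakov (2007). We include it so that all comparisons concern the same class.

*Proof sketch.* In infinite dimension, arbitrarily many small clusters can surround a heavy hub, each closer to the hub than to the others. A single prototype in a small cluster then has that cluster as its entire cell. This is an extreme form of the hubness studied by Radovanović et al. (2010).

On the line, we place small clusters in geometric progression. Isolating one now takes two prototypes, one in the cluster and one in its larger neighbour. In both cases, a cluster of mass $v\le1/m$ becomes a cell with probability of order $(mv)^q$. Taking $v\asymp1/(ns^2)$ at margin level $s$ reproduces each term of the upper bound. See Appendix C.

**The best possible tuning.** Minimising the matching bounds over $m$ gives the following rates.

**Corollary 6.** *Under the assumptions of Theorem 5, for $n\ge2$,*

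$$\min_{1\le m\le n}\ \sup_{\mathcal P(V)}\ \mathbb E\,\mathcal E(\hat f_{m,n})\asymp\begin{cases}n^{-\theta/(1+2\gamma)}&\alpha<2q-1,\\ n^{-\theta/(1+2\gamma)}(\log n)^{2\gamma/(1+2\gamma)}&\alpha=2q-1,\\ n^{-\theta/(1+\theta/q)}&\alpha>2q-1.\end{cases}$$

*Here the constants may also depend on $\dim V$ when it is finite. The formula with $q=1$ also gives the worst case over all separable metric spaces.*

The optimal $m$ in the three cases has order $n^{1/(1+2\gamma)}$, $(n^q/\log n)^{1/(q+\theta)}$ and $n^{q/(q+\theta)}$.

*Example.* Take $\alpha=5$ and $\gamma=1/5$. The minimax rate is $n^{-6/7}$. Optimally tuned Proto-NN has worst-case rate $n^{-3/4}$ in $\mathbb R^d$, for every $d\ge1$, and $n^{-6/11}$ in $\ell_2$. By Theorem 5(b), choosing $m$ with knowledge of the distribution does not improve these exponents.

## 5 Repairing the vote

The lower bounds exploit cells whose label is decided by a few votes. One remedy is to label each prototype by its $k$ nearest examples (Xue and Kpotufe, 2018; Györfi and Weiss, 2021). That hybrid rule loses universal consistency. We instead use its label as a default, which the cell can overturn with a large enough lead.

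Let $\hat b_i$ be a most frequent label among the $k=\lceil n/m\rceil$ examples nearest to $Z_i$, with distance ties resolved by index. On $A_i$, the *head-start rule* $\tilde f_{m,n}$ predicts a label $j$ maximising

$$N_{ij}+\sqrt{n/m}\;\mathbf 1\{j=\hat b_i\}.$$

It stores the same $m$ prototypes as Proto-NN and has no further tuning parameter.

**Theorem 7.** *The following hold in every separable metric space.*

*(a) Let the prototypes be the first $m$ terms of an i.i.d. sequence, with $m\to\infty$ and $m/n\to0$. Then $\mathcal E(\tilde f_{m,n})\to0$ almost surely, for every distribution.*

*(b) Under (S) and (M), for every $\alpha\ge0$ and all $1\le m\le n$,*

$$\mathbb E\,\mathcal E(\tilde f_{m,n})\le C\big(m^{-\theta}+(m/n)^{(1+\alpha)/2}\big).$$

The choice $m\asymp n^{1/(1+2\gamma)}$ gives the rate $n^{-\theta/(1+2\gamma)}$ without knowledge of $\alpha$.

*Proof sketch.* The extra votes number $\sqrt{mn}=o(n)$ in total, so they cannot affect consistency. In a cell of margin $s$, a wrong label gains a lead of $\sqrt{n/m}$ with probability at most $\exp(-s\sqrt{n/m}/2)$. This bound does not involve the mass of the cell. Appendix D gives the proof.

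**What happens for regular distributions?** Our hard distributions on the line are very uneven, and we expect regularity to raise the threshold for the original rule. Under a uniform distribution in dimension $d$, enclosing a tiny cell should require $d+1$ other prototypes nearby. This suggests the following statement, which we have not proved.

**Conjecture.** *If $\mu$ is uniform on the flat $d$-dimensional torus, the bound of Theorem 3 holds with $\psi_{d+2}$ in place of $\psi_2$, and with a constant depending on $d$.*

## Appendix A. Proof of Theorem 2

In all appendices, $t=\sqrt{m/n}$. Sums indexed by $s$ run over $1,\frac12,\frac14,\dots$. Summing geometric series gives

$$\sum_s s^{1+\alpha}\min\{1,t/s\}^{2q}\asymp\psi_q(t^2),\qquad t^{1+\alpha}\le\psi_q(t^2),\qquad q\in\{1,2\}.\tag{1}$$

Write $r_j(x)=\max_l\eta_l(x)-\eta_j(x)$, and define the nondecreasing function

$$\varphi_x(y)=y\,\mathbf 1\{\Delta(x)\le y\},\qquad y\ge0.$$

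Suppose that $j$ maximises a vector within $y$ of $\eta(x)$ in the maximum norm. Then $r_j(x)\le2y$. Also, $r_j(x)$ is either zero or at least $\Delta(x)$. Hence

$$r_j(x)\le\varphi_x(2y).\tag{2}$$

We need three elementary lemmas. Let $U_{k,N}$ be the $k$-th smallest of $N$ independent uniform variables on $[0,1]$.

**Lemma 8.** *Fix $x$, and let $R$ be the $k$-th smallest distance from $x$ to $N$ independent draws from $\mu$. Then $\mu(B(x,R))$ is stochastically dominated by $U_{k,N}$. Moreover, $\mathbb E\,U_{k,N}^\theta\lesssim(k/N)^\theta$.*

*Proof.* Generate the distances by applying their quantile function to uniform variables. The open ball whose radius is the $u$-quantile has mass at most $u$, which gives the first claim. For $r=\lceil\theta\rceil$,

$$\mathbb E\,U_{k,N}^r=\prod_{l=0}^{r-1}\frac{k+l}{N+1+l}\le(rk/N)^r.$$

Jensen's inequality gives the second claim. ∎

**Lemma 9.** *Suppose that, for every $x$, the random variable $\zeta(x)\ge0$ is stochastically dominated by the same variable $\zeta^*$. Under (M),*

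$$\mathbb E\int\varphi_x(\zeta(x))\,d\mu(x)\le K\,\mathbb E(\zeta^*)^{1+\alpha}.$$

*Proof.* Since $\varphi_x$ is nondecreasing, $\mathbb E\varphi_x(\zeta(x))\le\mathbb E\varphi_x(\zeta^*)$. Now use Fubini's theorem and $\int\varphi_x(y)\,d\mu(x)\le Ky^{1+\alpha}$. ∎

**Lemma 10.** *Let $A$ be a fixed set of mass $v>0$. Let $N_b,N_j$ count the examples in $A$ with labels $b,j$. If $g=v^{-1}\int_A(\eta_b-\eta_j)\,d\mu$ is positive, then for every $\lambda\ge0$,*

$$\mathbb P[N_j-N_b\ge\lambda]\le\exp(-\lambda g/2-nvg^2/4).$$

*Proof.* The difference $N_j-N_b$ is a sum of $n$ independent variables in $\{-1,0,1\}$. Each has mean $-vg$ and second moment at most $v$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$\mathbb E\,e^{g(N_j-N_b)/2}\le(1-vg^2/4)^n.$$

Apply Markov's inequality. ∎

**Step 1: approximation.** Let $Z(x)$ be the prototype assigned to $x$, and put

$$w(x)=L\,\mu\big(B(x,\rho(x,Z(x)))\big)^\gamma.$$

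By (S),

$$\|\eta(x)-\eta(Z(x))\|_\infty\le w(x),\qquad|\Delta(x)-\Delta(Z(x))|\le2w(x).\tag{3}$$

Define

$$\Phi_i=\int_{A_i}\varphi_x\big(t+10w(x)\big)\,d\mu(x),\qquad\Phi=\sum_i\Phi_i.$$

Lemmas 8 and 9 give

$$\mathbb E\,\Phi\lesssim t^{1+\alpha}+m^{-\theta}.\tag{4}$$

Let $b_i$ be a Bayes label at $Z_i$. By (2) and (3), $\int_{A_i}r_{b_i}\,d\mu\le\Phi_i$.

**Step 2: the cost of one vote.** Condition on the prototypes, and write $v_i=\mu(A_i)$ and $\delta_i=\Delta(Z_i)$. Cells of mass zero cost nothing, so fix a cell with $v_i>0$. Predicting $j\ne b_i$ in place of $b_i$ adds

$$G=\int_{A_i}(\eta_{b_i}-\eta_j)\,d\mu=v_ig$$

to the risk. Only the case $g>0$ matters, and we split it in two.

Suppose first that $g<\delta_i/2$. By (3), $\eta_{b_i}-\eta_j\ge\delta_i-2w$ on $A_i$, so $\int_{A_i}w\,d\mu>v_i\delta_i/4$. Therefore

$$\int_{A_i}w\,\mathbf 1\{w>\delta_i/8\}\,d\mu>v_i\delta_i/8>G/4.$$

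Wherever $w>\delta_i/8$ on $A_i$, we have $\Delta\le\delta_i+2w\le10w$. It follows that $G\le\Phi_i$.

Suppose next that $g\ge\delta_i/2$. Label $j$ can be chosen only if $N_{ij}\ge N_{ib_i}$. By Lemma 10, its expected added cost is at most

$$v_ig\,e^{-nv_ig^2/4}\le2\sqrt{v_i/n}\;e^{-nv_i\delta_i^2/32}.$$

Here we used $ye^{-y^2/8}\le2$ with $y=g\sqrt{nv_i}$.

Summing over labels and cells gives

$$\mathbb E\,\mathcal E(\hat f_{m,n})\le M\,\mathbb E\,\Phi+2M\,\mathbb E\sum_i\sqrt{v_i/n}\;e^{-nv_i\delta_i^2/32}.\tag{5}$$

**Step 3: prototypes with $\delta_i\le t$.** We use $\sqrt{v_i/n}\le tv_i+1/(nt)$. On such a cell $\Delta\le t+2w$, so $tv_i\le\Phi_i$. The expected number of these prototypes is at most $Kmt^\alpha$. Their expected contribution to the last sum in (5) is thus at most $\mathbb E\,\Phi+Kt^{1+\alpha}$.

**Step 4: the other prototypes.** Each remaining prototype has $s/2<\delta_i\le s$ for a dyadic $s>t$. Since $ye^{-y^2/256}\le7$,

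$$\sqrt{v_i/n}\;e^{-nv_i\delta_i^2/32}\le\frac7{ns}\,e^{-nv_is^2/256}.$$

Define

$$Q_s=\sum_i\mathbf 1\{\delta_i\le s,\ v_i>0\}\,e^{-nv_is^2/256}.$$

Combining (4), (5) and Step 3, we obtain

$$\mathbb E\,\mathcal E(\hat f_{m,n})\lesssim m^{-\theta}+t^{1+\alpha}+\sum_{s>t}\frac{\mathbb E\,Q_s}{ns}.\tag{6}$$

By (M), $\mathbb E\,Q_s\le Kms^\alpha$. The term at level $s$ is therefore at most $Ks^{1+\alpha}(t/s)^2$. Equation (1) with $q=1$ completes the proof. ∎

## Appendix B. Proofs of Lemma 4 and Theorem 3

*Proof of Lemma 4.* Take a maximal subset of the unit sphere with pairwise distances at least $1/2$. By comparing volumes, it has at most $5^d$ elements. Hence the sphere splits into at most $5^d$ Borel sets, in each of which any two points are at distance less than $1$.

Let $p$ be the prototype of $A'$. Partition $A'\setminus\{p\}$ according to which of these sets contains the direction from $p$. Fix one part $\Pi$. Take $z=p+ru$ and $x=p+r'u'$ in $\Pi$, where $u,u'$ are unit vectors and $0<r\le r'$. Then

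$$\|x-z\|\le(r'-r)+r\|u'-u\|<r'=\|x-p\|.$$

Since $p$ is a nearest old prototype to $x$, this shows that $x\in A(z)$. Consequently,

$$\mu(A(z))\ge T(\|z-p\|),\qquad\text{where }T(r)=\mu\{x\in\Pi:\|x-p\|\ge r\}.$$

The set $\{z\in\Pi:T(\|z-p\|)\le y\}$ is an increasing countable union of sets $\{z\in\Pi:\|z-p\|\ge r\}$ with $T(r)\le y$. Its mass is thus at most $y$. The parts together contribute at most $5^dy$.

It remains to consider $z=p$. A nonempty cell contains its own prototype, so $0<\mu(A(p))\le y$ implies $\mu\{p\}\le y$. ∎

*Proof of Theorem 3.* The claim is trivial for $m=1$, so let $m\ge2$. We improve the estimate of $\mathbb E\,Q_s$ in (6). Let $Z_i'$ be the prototype to which $Z_i$ is assigned in the Voronoi partition of the other $m-1$ prototypes. Write $Q_s=Q_s'+Q_s''$, where $Q_s'$ contains the terms with $\Delta(Z_i')\le2s$.

Fix $i$ and condition on the other prototypes. Apply Lemma 4 to each of their cells whose prototype has margin at most $2s$. The expected number of such cells is at most $Km(2s)^\alpha$. Hence

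$$\mathbb P\big[\Delta(Z_i')\le2s,\ 0<v_i\le y\big]\le(5^d+1)\,Km(2s)^\alpha\,y.$$

Use $e^{-av}=\int_v^\infty ae^{-ay}\,dy$ with $a=ns^2/256$, and sum over $i$. This gives

$$\frac{\mathbb E\,Q_s'}{ns}\lesssim5^d\,\frac{m^2s^\alpha}{n^2s^3}=5^d\,s^{1+\alpha}(t/s)^4.$$

By (1), these terms sum to $O(5^d\psi_2(m/n))$.

A nonzero term of $Q_s''$ has $\delta_i\le s$ and $\Delta(Z_i')>2s$. By (S), this forces

$$2L\,\mu\big(B(Z_i,\rho(Z_i,Z_i'))\big)^\gamma>s.$$

Given $Z_i$, Lemma 8 shows that the left side is stochastically dominated by $\zeta=2LU_{1,m-1}^\gamma$. Therefore $\mathbb E\,Q_s''\le Kms^\alpha\,\mathbb P[\zeta>s]$. Since $m/n<s^2$ for $s>t$,

$$\sum_{s>t}\frac{\mathbb E\,Q_s''}{ns}\le K\,\mathbb E\sum_{s<\zeta}s^{1+\alpha}\le2K\,\mathbb E\,\zeta^{1+\alpha}\lesssim m^{-\theta}.$$

Substituting both estimates into (6) proves the theorem. ∎

## Appendix C. Proof of Theorem 5

We build a chain of components on which the label probabilities are constant. Conditions (S) and (M) will hold however the mass is arranged inside each component. We then use this freedom to create light cells.

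### C.1 The chain

Fix a unit vector $e\in V$. Component $C_k$, for $k\ge1$, lies within distance $4^{-k}/100$ of $4^{-k}e$.

**Lemma 11.** *Seen from any $x\in C_k$, the components are ordered as*

$$C_k,\ C_{k+1},\ C_{k+2},\ \dots,\quad\text{followed by}\quad C_{k-1},\ C_{k-2},\ \dots,\ C_1.$$

*Every point of an earlier component is strictly closer to $x$ than every point of a later one.*

*Proof.* Rescale by $4^k$, so that $\|x-e\|\le0.01$. Distances from $x$ to $C_k$ are at most $0.02$. Distances to components of higher index lie in $[0.73,1.02]$. For $i\ge1$, distances to $C_{k-i}$ lie in

$$[\,0.99\cdot4^i-1.01,\ \ 1.01\cdot4^i-0.99\,].$$

These intervals are disjoint, increase with $i$, and lie above $2$.

It remains to order the components of higher index. The function $h(a)=\|x-ae\|$ is convex, with $h(1)\le0.01$ and $h(a)\ge0.99-a$. For $0<a\le1/4$, its chord over $[a,1]$ has slope at most $-0.97$. By convexity, so does its chord over $[a/4,a]$. Hence $h(a/4)-h(a)>0.7a$. This exceeds $a/100+a/400$, the sum of the radii of the components at $ae$ and $ae/4$. ∎

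On each component, set $\eta_2=(1+D)/2$ and $\eta_1=(1-D)/2$ for a constant $D$, so that $\Delta=|D|$. For each level $\ell\ge1$, create the following components.

- **Type A:** there are $\lceil2^{\ell(1-\alpha\gamma)}\rceil$ pairs of components. Each component has weight $2^{-\ell}$. The two members of a pair have $D=2^{-\ell\gamma}/2$ and $D=-2^{-\ell\gamma}/2$.
- **Type B:** there is one component, with weight $2^{-\ell\alpha}$ and $D=2^{-\ell}$.

The type A components at level $\ell$ have total weight at most $4\cdot2^{-\ell\alpha\gamma}$. So the total weight $W\ge1$ is finite and depends only on $\alpha,\gamma$.

List the components in order of nonincreasing weight $\omega_k$, keeping each pair adjacent, and set $\mu(C_k)=\omega_k/W$. Unless specified otherwise, a component is a short segment with the uniform measure. All weights are below $1$, and every weight $2^{-\ell}$ occurs, so $\omega_{k+1}\ge\omega_k/2$. Since $\alpha\gamma\le1$, we also have $|D|\le\omega_k^\gamma$ on $C_k$.

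To check (S), take $x\in C_k$ and $z\in C_j$ with $j\ne k$. By Lemma 11, the ball $B(x,\rho(x,z))$ contains $C_k$ if $j>k$, and contains $C_{j+1}$ if $j<k$. Its mass is therefore at least $\omega_{\min(j,k)}/(2W)$. Meanwhile,

$$\|\eta(x)-\eta(z)\|_\infty\le\omega_{\min(j,k)}^\gamma.$$

Thus (S) holds whenever $L\ge(2W)^\gamma$. For (M),

$$\mu\{\Delta\le s\}\le\sum_{\ell:\,2^{-\ell\gamma}\le2s}4\cdot2^{-\ell\alpha\gamma}+\sum_{\ell:\,2^{-\ell}\le s}2^{-\ell\alpha}\le K_0(\alpha,\gamma)\,s^\alpha.$$

Neither check depends on the signs of $D$.

**Lemma 12.** *For every $m\ge1$, the type A components contribute at least $c\,m^{-\theta}$ to $\mathbb E\,\mathcal E(\hat f_{m,n})$.*

*Proof.* Choose $\ell$ with $1/(8m)<2^{-\ell}\le1/(4m)$, and put $p=2^{-\ell}/W$. Consider a pair $C_k,C_{k+1}$ at this level. The probability that $C_k$ contains no prototype and $C_{k+1}$ contains exactly one is

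$$mp(1-2p)^{m-1}\ge mp/2\ge1/(16W).$$

On this event, both components lie in the same cell, by Lemma 11. Their Bayes labels differ, so any prediction costs at least $p\,2^{-\ell\gamma}/2$ on their union. There are at least $2^{\ell(1-\alpha\gamma)}$ such pairs. Summing gives at least $c\,2^{-\ell\theta}\gtrsim m^{-\theta}$. ∎

### C.2 Creating light cells

A *comb* of mass $p$ with $J$ teeth is a union of disjoint segments, each carrying a uniform measure. One segment, the *hub*, has mass $p/2$. The others form $J$ *groups* of $q$ segments, and each of these segments has mass

$$v=\frac p{2qJ}.$$

One segment in each group is called its *tooth*. We can place finitely or countably many combs inside a component $C_k$ so that the following holds.

> **Isolation property.** Suppose that each segment of a group contains exactly one prototype. Suppose also that the hub of its comb, the component $C_{k+1}$, and the component $C_{k-1}$ (if $k>1$) each contain a prototype. Then the tooth of that group is a Voronoi cell in $\mathcal X$.

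*Infinite dimension, $q=1$.* Elton and Odell (1981) proved that every infinite-dimensional normed space contains a sequence of unit vectors with pairwise distances at least $1+\varepsilon$, for some $\varepsilon\in(0,1]$. In a Hilbert space, an orthonormal sequence suffices. Put all hubs within $\varepsilon/10$ of the origin, and each tooth within $\varepsilon/10$ of its own vector of the sequence. Then translate and rescale the arrangement to fit the component.

Before rescaling, distances within a tooth, or between hub points, are at most $\varepsilon/5$. Distances from a tooth to a hub lie in $[1-\varepsilon/5,\,1+\varepsilon/5]$. Distances between different teeth are at least $1+4\varepsilon/5$.

Under the hypotheses of the property, every point of the tooth is therefore assigned to the prototype in it. Every other point of $C_k$ is closer to the hub's prototype than to the tooth. By Lemma 11, every point outside $C_k$ is closer to a prototype in $C_{k-1}$ or $C_{k+1}$ than to the tooth.

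*Finite dimension, $q=2$.* Put the entire construction on the line $\mathbb Re$, and give the combs disjoint intervals. Identify the interval of a comb affinely with $[0,1]$. Its segments are

$$I_j=[\,4^{-j},\ 1.1\cdot4^{-j}\,],\qquad1\le j\le2J+1.$$

The hub is $I_{2J+1}$. The groups are $\{I_{j-1},I_j\}$ for even $j$, with tooth $I_j$.

Under the hypotheses of the property, the prototype in $I_j$ has its right neighbour in $I_{j-1}$ and its left neighbour in $[0,\,0.275\cdot4^{-j}]$. In units of $4^{-j}$, the two boundaries of its cell lie in $[0.5,0.69]$ and $[2.5,2.75]$. These fall in the gaps $(0.275,1)$ and $(1.1,4)$ on either side of $I_j$. So the cell is exactly $I_j$.

In both constructions, $\mu$ is a countable mixture of uniform measures on segments. On the line or in a Hilbert space, a sphere meets a segment in at most two points. All spheres are then null, which gives the continuity claim of Theorem 5.

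**Lemma 13.** *Let a comb lie in a component with $D=s\in(0,1/2]$. Suppose that*

$$mp\ge8\qquad\text{and}\qquad\frac1{4n}\le v\le\min\Big\{\frac1m,\frac1{ns^2}\Big\}.$$

*Then the comb contributes at least $c\,ps\,(mv)^q$ to $\mathbb E\,\mathcal E(\hat f_{m,n})$.*

*Proof.* Fix a group, and note that $m\ge8$. Each of its segments contains exactly one prototype with probability

$$m(m-1)^{q-1}v^q(1-qv)^{m-q}\ge\tfrac12e^{-4}(mv)^q.$$

Condition on this event. The hub and the adjacent components each have mass at least $p/2$. The probability that one of them receives no prototype is at most

$$3(1-p/2)^{m-q}\le3e^{-2}<1/2.$$

So the tooth is a cell with probability at least $c(mv)^q$.

Let $F$ be the event that label $1$ strictly outnumbers label $2$ among the examples in the tooth. It is independent of the prototypes. Let $\mathbb P_0$ be the law of the examples when the labels on the tooth are replaced by fair coins. A nonempty vote of fair coins is tied with probability at most $1/2$, so

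$$\mathbb P_0[F]\ge\tfrac14\big(1-(1-v)^n\big)\ge\tfrac14\big(1-e^{-1/4}\big).$$

By the Cauchy–Schwarz inequality,

$$\mathbb P_0[F]^2\le\mathbb P[F]\;\mathbb E\Big(\frac{d\mathbb P_0}{d\mathbb P}\Big)^2=\mathbb P[F]\Big(1+\frac{vs^2}{1-s^2}\Big)^n\le e^{4/3}\,\mathbb P[F].$$

Thus $\mathbb P[F]\ge c$. If the tooth is a cell and $F$ occurs, the tooth is misclassified at a cost of $vs$. Sum over the $J=p/(2qv)$ teeth. ∎

### C.3 Completing the proof

*Part (a).* For each dyadic $s\le1/2$, the type B component with $D=s$ has mass $p=s^\alpha/W$. Make it a single comb with

$$J=\Big\lceil\frac p{2qu}\Big\rceil,\qquad u=\min\Big\{\frac1m,\frac1{ns^2}\Big\}\ge\frac1n.$$

If $mp\ge8$, then $p/(2qu)\ge2$, and so $u/2\le v\le u$. By Lemma 13, this component contributes at least

$$c\,s^{1+\alpha}\min\{1,t/s\}^{2q}.$$

These are the terms of the sum in (1), with two exceptions. The term $s=1$ is at most a constant times the term $s=1/2$. The terms with $mp<8$ have $s<(8W/m)^{1/\alpha}$, so they sum to at most

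$$C\,m^{-(1+\alpha)/\alpha}\le C\,m^{-\theta}.$$

Adding the contribution from Lemma 12 gives a total of at least $c(m^{-\theta}+\psi_q(m/n))$.

*Part (b).* Let $p_0$ be the mass of the type B component with $D=1/2$. Fill it with combs indexed by $i\ge1$, with

$$p_i=\frac{p_0}{i(i+1)},\qquad J_i=\Big\lceil\frac{2^ip_i}{2q}\Big\rceil.$$

This distribution depends on neither $m$ nor $n$. Given $n\ge2$ and $m\le n$, take $i=\lceil\log_2n\rceil$.

If $mp_i<8$, then $m\lesssim\log^2n$. Lemma 12 gives a lower bound of order $(\log n)^{-2\theta}$, which is more than we need.

Otherwise $2^ip_i\ge8$, and the teeth of comb $i$ have mass in $[2^{-i-1},2^{-i}]\subseteq[1/(4n),1/n]$. Lemmas 12 and 13 give

$$\mathbb E\,\mathcal E(\hat f_{m,n})\gtrsim m^{-\theta}+\frac{(m/n)^q}{\log^2n}.$$

The claim follows because $\max\{m^{-\theta},(m/n)^q\}\ge n^{-q\theta/(q+\theta)}$.

*Part (c).* Choose the smallest $\ell\ge1$ with $2^{-\ell(1+2\gamma)}\le1/n$. Give the type A components at this level independent uniform signs. Each has mass $p=2^{-\ell}/W$ and margin $s=2^{-\ell\gamma}/2$, so $nps^2\le1/4$.

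Fix all signs but one. The two possible laws of the labelled sample have Hellinger affinity

$$\big(1-p+p\sqrt{1-s^2}\big)^n\ge1-nps^2\ge3/4.$$

Any test between two laws has average error at least a quarter of their squared affinity, which here exceeds $1/8$. This applies to the prediction at each point of the component. Averaged over the signs, each component therefore costs at least $ps/8$. Summing over the level gives at least $c\,2^{-\ell\theta}\gtrsim n^{-\theta/(1+2\gamma)}$. Some choice of signs attains this average. ∎

## Appendix D. Proof of Theorem 7

Write $\lambda=\sqrt{n/m}=1/t$, and let $\tilde\jmath_i$ be the label chosen on $A_i$.

*Part (a).* We adapt the consistency argument for Proto-NN (Györfi and Weiss, 2021). Put

$$a_{ij}=\int_{A_i}\eta_j\,d\mu,\qquad S_n=\sum_{i,j}\big|N_{ij}/n-a_{ij}\big|.$$

Given the prototypes, $S_n$ has mean at most $\sum_{i,j}\sqrt{a_{ij}/n}\le\sqrt{Mm/n}$. Changing one example changes $S_n$ by at most $2/n$. The bounded differences inequality and the Borel–Cantelli lemma give $S_n\to0$ almost surely.

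For any other labelling $(j_i)$ of the cells, $N_{i\tilde\jmath_i}\ge N_{ij_i}-\lambda$. Hence

$$\sum_i\big(a_{ij_i}-a_{i\tilde\jmath_i}\big)\le S_n+m\lambda/n=S_n+t.$$

It therefore suffices to show that the best labelling of the cells has vanishing excess risk.

Fix $\varepsilon>0$, and choose a bounded continuous $h:\mathcal X\to\mathbb R^M$ with $\int\|h-\eta\|_\infty\,d\mu\le\varepsilon$. Label each $A_i$ by a maximiser of $h(Z_i)$. By (2), the excess risk of this labelling is at most

$$2\varepsilon+2\int\|h(Z(x))-h(x)\|_\infty\,d\mu(x).$$

By separability, the support of $\mu$ has full measure, and the prototype sequence is almost surely dense in it. So the integral tends to zero almost surely, by dominated convergence. Let $\varepsilon\to0$ along a sequence.

*Part (b).* We first bound the risk of the classifier $f_0$ that predicts $\hat b_i$ on $A_i$. This is the hybrid rule of Györfi and Weiss (2021), and we include the argument under our assumptions.

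Fix $x$. Let $\hat\eta$ be the vector of label frequencies among the $k$ examples nearest to $Z(x)$. Let $H$ be the mass of the open ball around $Z(x)$ whose radius is the distance to the $k$-th of them. Let $\xi$ be the distance, in the maximum norm, between $\hat\eta$ and its conditional mean given the prototypes and the example locations. By (S),

$$\|\hat\eta-\eta(x)\|_\infty\le w(x)+LH^\gamma+\xi.$$

A sum of three terms is at most three times the largest, so (2) gives

$$r_{f_0(x)}(x)\le\varphi_x(6w(x))+\varphi_x(6LH^\gamma)+\varphi_x(6\xi).$$

By Lemma 8, $w(x)$ is stochastically dominated by $LU_{1,m}^\gamma$, and $H$ by $U_{k,n}$. By Hoeffding's inequality, $\mathbb P[\xi>y]\le2Me^{-2ky^2}$. None of these bounds depends on $x$. Three applications of Lemma 9, together with $n/m\le k\le2n/m$, yield

$$\mathbb E\,\mathcal E(f_0)\lesssim m^{-\theta}+(k/n)^\theta+k^{-(1+\alpha)/2}\lesssim m^{-\theta}+t^{1+\alpha}.\tag{7}$$

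We next bound the cost of overturning the default. Condition on the prototypes and fix a cell $A_i$ of mass $v>0$. Write

$$R_b=\int_{A_i}r_b\,d\mu,\qquad g_{bj}=(R_j-R_b)/v.$$

For distinct labels $b,j$, we have $r_b+r_j\ge\Delta$ pointwise. If $g=g_{bj}>0$, it follows that

$$2R_b+vg=R_b+R_j\ge\int_{A_i}\Delta\,d\mu\ge2g\big(v-\mu(A_i\cap\{\Delta\le2g\})\big).$$

Rearranging gives

$$R_j=R_b+vg\le3R_b+2g\,\mu(A_i\cap\{\Delta\le2g\}).$$

Label $j$ can overturn the default $b$ only if $N_{ij}-N_{ib}\ge\lambda$. Hence, for every sample,

$$R_{\tilde\jmath_i}\le3R_{\hat b_i}+\sum_{b,j:\ g_{bj}>0}2g_{bj}\,\mu\big(A_i\cap\{\Delta\le2g_{bj}\}\big)\,\mathbf 1\{N_{ij}-N_{ib}\ge\lambda\}.$$

The sum runs over all ordered pairs with a positive gap, so no independence between the default and the vote is needed.

By Lemma 10, each indicator has conditional mean at most $e^{-\lambda g_{bj}/2}$. Whenever $\Delta(x)\le2g$,

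$$g\,e^{-\lambda g/2}\le\frac2\lambda\,e^{-\lambda g/4}\le2t\,e^{-\Delta(x)/(8t)}.$$

Summing over pairs and cells, we obtain

$$\mathbb E\,\mathcal E(\tilde f_{m,n})\le3\,\mathbb E\,\mathcal E(f_0)+4M^2t\int e^{-\Delta/(8t)}\,d\mu.$$

Finally, (M) gives

$$\int e^{-\Delta/(8t)}\,d\mu=\int_0^\infty e^{-y}\,\mu\{\Delta\le8ty\}\,dy\le K\,\Gamma(1+\alpha)\,(8t)^\alpha.$$

Together with (7), this proves the theorem. ∎
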